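# Sharp limits of randomization for open-label two-arm trials with prioritized composite endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient response-adaptive designs based on the net treatment benefit assume that the patients enrolled do not depend on earlier assignments. This paper determines how far that assumption can be relaxed, for two arms with no treatment effect and an endpoint hierarchy that orders the patients. The next assignment is always concealed, but a recruiter who knows the design and the past may multiply the density of the next response by a factor of at most $R$. Responses have a continuous range or $R$ equally likely levels. If $R\to\infty$ and $\log R=o(n)$, then for every design that keeps a positive fraction of the $n$ patients on each arm, some recruiter raises the standardized net benefit to at least $\{1-o(1)\}(2\log R)^{1/2}$. Complete randomization attains this lower bound, and its worst-case error is found to first order for every rate of growth of $R$. For continuous responses, fixed $R$ and a target proportional to one plus the net benefit, a consistent design can stay within $o_P(n^{1/2})$ patients of its final estimated target if $R<2-2^{-1/2}$, and no design can if $R>2-2^{-1/2}$.

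## 1. Introduction

Mukherjee (2026) extended the efficient randomized-adaptive design of Hu et al. (2009) to targets that depend on the net treatment benefit of Buyse (2010). The argument has two parts. A sequential Hájek projection makes the estimated net benefit asymptotically linear, and the allocation rule keeps the arm sizes within $o_P(n^{1/2})$ of their estimated targets. Efficient designs have also been obtained in broad generality by Zhang (2026) and Yagouti et al. (2026) and, for nonparametric targets, by Baldi Antognini et al. (2026). These theories take the responses to be independent and identically distributed, whatever has happened earlier in the trial. The melanoma trial that motivates Mukherjee (2026), however, was open-label, so earlier assignments were not hidden from investigators.

Since Blackwell & Hodges (1957), the resulting risk has usually been measured by how well a recruiter can guess the next assignment. Bather (1995) studied this for response-adaptive rules, and Zhang (2026) constructed efficient designs that are asymptotically as hard to guess as possible. By that measure complete randomization is safe, and for a bounded response it does keep a difference of means at order $n^{-1/2}$ under the null hypothesis, however patients are recruited. Pairwise comparisons behave differently, because a patient's score depends on the patients enrolled *after* that patient's assignment is revealed.

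The closest work is on adversarial sampling. Ben-Eliezer & Yogev (2020) showed that, on an exponentially large ordered set, bisection can place every sampled item below every unsampled one. Alon et al. (2021) determined, up to constant factors, the largest discrepancy that can be forced over a class of sets. Haghtalab et al. (2021) studied adaptive adversaries with bounded densities, the constraint used here. These results suggest an error of order $(n^{-1}\log R)^{1/2}$ under complete randomization. They do not give the error of the $U$-statistic to first order, or say whether a response-adaptive design could reduce it.

There are three contributions, all for two arms, the null hypothesis and an ordered composite endpoint. First, the worst-case net benefit under complete randomization is found to first order whenever $R\to\infty$. Secondly, when $\log R=o(n)$, no design that uses both arms in positive proportion does better. Thirdly, for continuous responses, the tracking property behind the efficiency theorem of Mukherjee (2026) has a sharp threshold at $R=2-2^{-1/2}$ for the target used in that paper. Section 2 gives the model and Section 3 the results. Section 4 records a test that remains valid, and Section 5 discusses limitations. The main proofs are in the Appendix.

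## 2. Framework

### 2.1. Two arms, prioritized endpoints and the net benefit

Patient $i$ has response $\xi_i$, and $X_i=1$ or $0$ according as the patient receives arm 1 or arm 2. The arm sizes after $n$ patients are $N_1$ and $N_2$. The hierarchy defines an antisymmetric kernel $h$ with $|h|\le1$, and

$$
W=\sum_{i,j}X_i(1-X_j)h(\xi_i,\xi_j),\qquad
\hat\Delta_n=\frac{W}{N_1N_2},\qquad
Z_n=\frac{W}{(nN_1N_2/3)^{1/2}}.
$$

Both ratios are set to zero if an arm is empty. Thus $\hat\Delta_n$ is the estimated net benefit and, for ordered responses, $Z_n$ is the standardized Wilcoxon–Mann–Whitney statistic without correction for ties. By antisymmetry, for any number $c$,

$$
W=\sum_{i,j}(X_i-c)h(\xi_i,\xi_j)=\sum_{i<j}(X_i-X_j)h(\xi_i,\xi_j).\tag{1}
$$

With two arms, the estimated target used by Mukherjee (2026) is $\hat\rho_n=(1+\hat\Delta_n)/2$. The allocation rule there assigns the next patient to arm 1 with probability

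$$
\alpha\hat\rho_i,\qquad \hat\rho_i,\qquad 1-\alpha(1-\hat\rho_i),\tag{2}
$$

according as arm 1 is above, at or below its target after $i$ patients, where $0<\alpha<1$.

### 2.2. Designs and recruiters

A *design* specifies the probability $p_i$ that $X_i=1$ as an arbitrary function of the earlier assignments and responses. A *recruiter* specifies the law $Q_i$ of $\xi_i$ as a function of the same history and of private random numbers. Both may depend on $n$, on the population law $P$ and on the constant $R$ below. The recruiter knows the design. Let $\mathcal F_{i-1}$ contain the history and the recruiter's random numbers up to the choice of $Q_i$, and write $e_i=X_i-p_i$.

## 3. Asymptotic properties

### 3.1. Conditions

**Condition 1.** Given $\mathcal F_{i-1}$, the variables $X_i$ and $\xi_i$ are independent, with laws Bernoulli$(p_i)$ and $Q_i$, and $dQ_i/dP\le R$.

**Condition 2.** Responses are represented by real scores, with $h(x,y)=\operatorname{sign}(x-y)$. Either $P$ is a fixed law with no atoms on some interval of positive probability, or $P$ is uniform on $R$ points.

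Independence in Condition 1 says that allocation is concealed and that treatment has no effect. The number $R$ is called the recruiter's *strength*, and $R=1$ is the usual null model. Choosing one of $R$ independent candidates has strength at most $R$. So does any screening rule whose acceptance rate is always at least $1/R$.

Condition 2 covers the main simulation model of Mukherjee (2026), in which a continuous event time, censored at a common administrative time, is followed by two binary endpoints.

### 3.2. Main results

Define

$$
\Lambda(\lambda)=\int_0^1\log\cosh(\lambda s)\,ds,\qquad
\beta(t)=\inf_{\lambda>0}\frac{2\{t+\Lambda(\lambda)\}}{\lambda}.
$$

The function $\beta$ is concave, $\beta(t)\sim(8t/3)^{1/2}$ as $t\to0$, and $\beta(t)=1$ exactly when $t\ge\log2$. It inverts the large-deviation rate of the signed-rank statistic (Klotz, 1965).

**Theorem 1.** *Assume Conditions 1 and 2, complete randomization $p_i=1/2$, and $R=R_n\to\infty$. Put $t_n=n^{-1}\log R$. For every sequence of recruiters and every $\eta>0$,*

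$$
\operatorname{pr}\{|\hat\Delta_n|>(1+\eta)\beta(t_n)\}\to0.
$$

*For some sequence of recruiters that observe only the past assignments, $\hat\Delta_n/\beta(t_n)\to1$ in probability.*

**Theorem 2.** *Assume Conditions 1 and 2, with $R\to\infty$ and $\log R=o(n)$. For every sequence of designs there is a sequence of recruiters such that, for every $\eta>0$,*

$$
\operatorname{pr}\{\min(N_1,N_2)\ge\eta n,\ Z_n\le(1-\eta)(2\log R)^{1/2}\}\to0.
$$

**Theorem 3.** *Assume Conditions 1 and 2, with $P$ continuous and $R$ fixed. If $R<2-2^{-1/2}$, some sequence of designs satisfies*

$$
N_1/n=1/2+o_P(1),\qquad N_1-n\hat\rho_n=o_P(n^{1/2})\tag{3}
$$

*against every sequence of recruiters. If $R>2-2^{-1/2}$, no sequence of designs does.*

By Theorem 1, complete randomization keeps $\hat\Delta_n$ consistent against all recruiters if and only if $\log R=o(n)$. In that range the largest attainable $Z_n$ is $\{1+o_P(1)\}(2\log R)^{1/2}$. The bound of Theorem 2 is therefore sharp, and complete randomization is asymptotically minimax among designs that use both arms in positive proportion. In particular, no such design preserves the $n^{-1/2}$ rate of the Hájek projection once $R\to\infty$.

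The second part of (3) is the property through which the allocation proportion inherits the efficient variance of $\hat\rho_n$. Theorem 3 shows that (3) cannot be guaranteed against a recruiter with exact prognosis who may turn away 23% of candidates. Late corrections to the allocation are predictable, and above the threshold the recruiter can make each correction move the target further than it moves the allocation.

**Remark 1.** Unequal censoring can make $h$ non-transitive. For any kernel, any $P$ and complete randomization, Lemma 1 in the Appendix gives

$$
E|W|\le(n^3/12)^{1/2}\left[1+\{(8/3)\log(2R)\}^{1/2}\right].
$$

The leading constant exceeds that of Theorem 1 for $\log R=o(n)$ by the factor $2/\sqrt3$. Removing this factor is where the upper bound in Theorem 1 uses the ordering.

### 3.3. Example: a hierarchy of binary endpoints

Take $L$ independent fair binary endpoints, compared lexicographically, and a recruiter able to choose the response vector. Then $R=2^L$. If $L\to\infty$ and $L=o(n)$, the smallest nominal $p$-value $1-\Phi(Z_n)$ that can be forced under complete randomization is

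$$
2^{-L\{1+o_P(1)\}}.
$$

To first order in the exponent, each added endpoint allows the $p$-value to be halved, although the treatments are identical and no assignment is predictable.

### 3.4. Weak selection

The normal approximation already fails at bounded strength.

**Proposition 1.** *Assume Conditions 1 and 2, continuous $P$ and complete randomization. If $R\to1$, then $Z_n\to N(0,1)$ in distribution for every sequence of recruiters. If $R\in(1,2]$ is fixed, there are recruiters for which*

$$
(12/n^3)^{1/2}E(W)\to\{8/(9\pi)\}^{1/2}(R-1)\approx0.53(R-1)
$$

*and $Z_n$ is not asymptotically standard normal. These recruiters only change the probability that the next response exceeds the population median.*

## 4. Guidance for the analysis

A valid test is obtained by comparing each patient only with earlier patients. This is the classical device of sequential ranks (Mason, 1981), combined with a standard martingale time change. Put $g_1=0$ and $g_i=(i-1)^{-1}\sum_{j<i}h(\xi_i,\xi_j)$. Let $\nu$ be the largest $k\le n$ with $\sum_{i\le k}g_i^2\le n/3$, and let $\zeta$ be an independent standard normal variable. Define

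$$
Z_n^*=\Big(\frac{12}{n}\Big)^{1/2}\sum_{i\le\nu}e_ig_i+\Big(1-\frac3n\sum_{i\le\nu}g_i^2\Big)^{1/2}\zeta .
$$

Under complete randomization, reveal $\xi_i$ before $X_i$ and split $\zeta$ into $n$ independent parts of equal variance. Then $Z_n^*$ is a martingale sum that satisfies the Lindeberg condition and has total conditional variance one. It is asymptotically standard normal at every strength (Hall & Heyde, 1980, Corollary 3.1).

For independent uniform responses, both $Z_n^*$ and $Z_n$ equal $(12/n)^{1/2}\sum e_i(2\xi_i-1)+o_P(1)$. For continuous ordered responses without selection, the two tests therefore have the same limiting power against contiguous alternatives.

## 5. Discussion

The independence assumption behind net-benefit designs cannot be replaced by allocation concealment alone. For continuous ordered responses under the null hypothesis, complete randomization retains the standard normal limit when $R\to1$, the $n^{-1/2}$ rate when $R$ is bounded, and consistency when $\log R=o(n)$. None of these conditions can be weakened.

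The lower bounds describe a worst case. The recruiters of Theorems 1–3 can place a response in a chosen quantile range, which requires accurate prognosis, whereas the upper bounds also cover imperfect prognosis. The design in Theorem 3 is constructed to locate the threshold under the null hypothesis and is not proposed for use. The boundary case $R=2-2^{-1/2}$, the exact constant under unequal censoring, and the joint behaviour of more than two arms are not settled here.

## Appendix: Proofs

Write $O_1(x)$ for a random variable whose expected absolute value is at most $Cx$. The constant $C$ is absolute, except in A6, where it may depend on $R$. Put $a_n=n^{3/2}(\log R)^{1/2}$ and $\epsilon_i=2X_i-1$. The number of blocks $B$ is held fixed in all $o_P$ and $O_P$ terms.

By Condition 1, $\xi_i$ may be regarded as revealed before $X_i$. Also, for any nonnegative random function $G$ determined by $\mathcal F_{j-1}$,

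$$
E\,G(\xi_j)\le R\int E\,G(y)\,P(dy).\tag{A1}
$$

### A1. Preliminary bounds

**Lemma 1.** *Assume Condition 1, with any design. Let $k$ be a kernel with $|k|\le1$ and $k(x,x)=0$, and let $U=\sum_{i,j}e_ik(\xi_i,\xi_j)$, summed over $m$ consecutive patients.*

*(a) $E|U|\le(m^3/12)^{1/2}[1+\{(8/3)\log(2R)\}^{1/2}]$. The sum over any nonrandom set of pairs with $j<i$ is $O_1(m^{3/2})$.*

*(b) If $\int k(x,y)^2P(dy)\le1/R$ for all $x$, then $U=O_1(m^{3/2})$.*

*(c) If each $Q_i$ is $P$ conditioned on one member of a fixed finite family of disjoint sets, then pairs lying in a common set contribute $O_1(n^{3/2})$ to $W$.*

*Proof.* Number the patients $1,\dots,m$. The terms with $j<i$, grouped by $i$, form a martingale with variance at most $\sum(i-1)^2/4\le m^3/12$.

The other terms sum to $\sum_jD_j(\xi_j)$, where $D_j(y)=\sum_{i<j}e_ik(\xi_i,y)$. Hoeffding's lemma and (A1) give

$$
E\exp\{\lambda|D_j(\xi_j)|\}\le2R\exp\{\lambda^2(j-1)/8\}.
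$$

By Jensen's inequality, optimized over $\lambda$, $E|D_j(\xi_j)|\le\{(j-1)\log(2R)/2\}^{1/2}$. Summing proves (a). In case (b), (A1) gives $E\,D_j(\xi_j)^2\le m/4$.

For (c), let $x_i$ be the set used for patient $i$, and put $f_x(y)=1(y\in x)\int h(z,y)P(dz\mid x)$. By antisymmetry, $f_x(\xi_j)$ has mean zero given $\mathcal F_{j-1}$ and $X_j$. The contribution in question is

$$
\sum_i\sum_{j<i}(X_i-X_j)h(\xi_i,\xi_j)1(x_j=x_i).
$$

Given $\mathcal F_{i-1}$ and $X_i$, its $i$th term has mean $K_i(x_i,X_i)$, where $K_i(x,u)=\sum_{j<i}(u-X_j)f_x(\xi_j)$. These are martingale sums with $\sum_{x}\sum_{u=0,1}E\,K_i(x,u)^2\le n$, so the means sum to $O_1(n^{3/2})$. The centred terms are martingale differences bounded by $2n$. ∎

Some facts about $\beta$ are also needed. Let $I(z)=\{(1+z)\log(1+z)+(1-z)\log(1-z)\}/2$. The function

$$
\tau(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^1I(\tanh\lambda s)\,ds
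$$

increases continuously from $0$ to $\log2$. Differentiating in the definition of $\beta$ gives

$$
\beta\{\tau(\lambda)\}=2\int_0^1s\tanh(\lambda s)\,ds,\tag{A2}
$$

and $\beta(t)=1$ for $t\ge\log2$. Expansion at $\lambda=0$ gives $\beta(t)\sim(8t/3)^{1/2}$, so $\beta(t)$ is within constant factors of $\min(t,1)^{1/2}$. As an infimum of affine functions, $\beta$ is concave.

### A2. The upper bound in Theorem 1

Assume $t_n<\log2$, since otherwise there is nothing to prove. By (1), $V=\sum_{i,j}\epsilon_ih(\xi_i,\xi_j)$ equals $2W$, so $\hat\Delta_n=\{2+o_P(1)\}V/n^2$. By symmetry it suffices to bound $V$ from above.

*Step 1 (discretization).* Cutting at quantiles of $P$, partition the line into $M\le2R+1$ intervals, each a single point or of probability at most $1/R$. Let $x_i\in\{1,\dots,M\}$ index the interval containing $\xi_i$. By Lemma 1(b), replacing $h(\xi_i,\xi_j)$ by $\operatorname{sign}(x_i-x_j)$ changes $V$ by $o_P(a_n)$.

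Divide the patients into $B$ consecutive blocks of size at most $m=\lceil n/B\rceil$. By Lemma 1(a), pairs within a block contribute $O_1(B^{-1/2}a_n)$, and pairs with $j$ in an earlier block than $i$ contribute $o_P(a_n)$. What remains is

$$
\sum_b\ \sum_{j\text{ after block }b}D_b(x_j),\qquad
D_b(y)=\sum_{i\text{ in block }b}\epsilon_i\operatorname{sign}(x_i-y).\tag{A3}
$$

*Step 2 (nested partitions).* Let $\mathcal P_0$ be the trivial partition of $\{1,\dots,M\}$. After block $b$, refine $\mathcal P_{b-1}$ to a partition $\mathcal P_b$ into intervals by making a singleton of every $(\lfloor m/B^2\rfloor+1)$th order statistic of that block. Then $\mathcal P_b$ has at most $2B^3+1$ cells, and each cell that is not a singleton contains at most $m/B^2$ patients of block $b$.

Call a patient of block $b$ *active for $y$* if $x_i$ and $y$ lie in the same cell of $\mathcal P_{b-1}$. Let $A_b(y)$ be the part of $D_b(y)$ due to active patients. The difference $D_b(y)-A_b(y)$ depends only on that cell. It is one of at most $2B^3+1$ martingale sums specified before the block starts, so it is $O_P(n^{1/2})$ uniformly in $y$.

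For fixed $y<y'$, consider the sum of $\epsilon_i\{\operatorname{sign}(x_i-y)-\operatorname{sign}(x_i-y')\}$ over block $b$, stopped after $\lfloor m/B^2\rfloor$ patients have fallen in $[y,y']$. Its moment generating function is at most $\exp(2\lambda^2m/B^2)$. The largest absolute value of these at most $M^2$ sums is therefore $O_1\{(m\log R)^{1/2}/B\}$. When $y$ and $y'$ share a cell of $\mathcal P_b$, the stopped sum equals $A_b(y)-A_b(y')$.

For $J\in\mathcal P_b$, let $n_b(J)$ count the patients after block $b$ who lie in $J$, and put $G_b(J)=\min_{y\in J}A_b(y)^+$. The last two paragraphs show that (A3) is at most

$$
U+O_1(B^{-1/2}a_n)+o_P(a_n),\qquad U=\sum_{b=1}^B\sum_{J\in\mathcal P_b}n_b(J)G_b(J).
$$

*Step 3 (reduction to one point).* Let $k_b(y)$ count the patients in blocks $1,\dots,b$ who are active for $y$. It will be shown that, for every realization,

$$
U\le\max_y\sum_{b=1}^B\{n-k_b(y)\}A_b(y)^+.\tag{A4}
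$$

For $J\in\mathcal P_b$, let $u_b(J)$ be the sum of the terms of $U$ at levels later than $b$ whose cells lie in $J$, divided by $n_b(J)$. Use the convention $0/0=0$. Starting from the whole set $J_0$, choose $J_b\in\mathcal P_b$ inside $J_{b-1}$ to maximize $G_b+u_b$, and take $y\in J_B$.

Write $k_b=k_b(y)$. The counts $n_b$ of the subcells of $J_{b-1}$ sum to $n_{b-1}(J_{b-1})-(k_b-k_{b-1})$. Hence, if $n_{b-1}(J_{b-1})>0$,

$$
u_{b-1}(J_{b-1})\le\Big\{1-\frac{k_b-k_{b-1}}{n_{b-1}(J_{b-1})}\Big\}\{G_b(J_b)+u_b(J_b)\}.
$$

Since $n_{b-1}(J_{b-1})\le n-k_{b-1}$,

$$
(n-k_{b-1})u_{b-1}(J_{b-1})\le(n-k_b)\{G_b(J_b)+u_b(J_b)\}.
$$

This also holds when $n_{b-1}(J_{b-1})=0$. Summing over $b$, with $nu_0(J_0)=U$ and $u_B=0$, proves (A4).

*Step 4 (exponential bound).* The right side of (A4) is at most the maximum, over $y$ and subsets $\mathcal B$ of the blocks, of

$$
K(y,\mathcal B)=\sum_{b\in\mathcal B}\{n-k_{b-1}(y)\}A_b(y).
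$$

This is a sum of fair signs, each with a coefficient known before the sign is drawn. The coefficient of the $l$th active patient has absolute value at most $\min(n,n-l+m)$. Thus

$$
\log E\exp\{\lambda K(y,\mathcal B)/n\}\le m\log\cosh\lambda+n\Lambda(\lambda)\le(n+3m)\Lambda(\lambda),
$$

where the last step uses $\log\cosh(\lambda s)\ge s^2\log\cosh\lambda$ for $0\le s\le1$. A union bound shows that, with probability at least $1-e^{-z}$,

$$
U\le\frac n\lambda\{\log(2^BM)+z+(n+3m)\Lambda(\lambda)\}.
$$

Take $z=(\log R)^{1/2}$ and the $\lambda$ that attains $\beta(t_n)$. With probability tending to one,

$$
V\le\{1+3/B+o(1)\}n^2\beta(t_n)/2+O_1(B^{-1/2}a_n)+o_P(a_n).
$$

Since $a_n\le Cn^2\beta(t_n)$ and $B$ is arbitrary, the upper bound follows. ∎

### A3. A search procedure

The lower bounds adapt the probabilistic bisection of Horstein (1963); see also Shayevitz & Feder (2011).

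Under Condition 2 there are $M$ disjoint ordered intervals, called *bins*, each of probability at least $1/R$, with $\log M=\log R-O(1)$. To place a patient in a bin is to take $Q_i$ equal to $P$ conditioned on that bin. This has strength at most $R$.

The search runs over $B$ blocks, with integers $H_1,\dots,H_B$ and $H_B=1$. Put $d_B=0$ and $d_{b-1}=H_b(d_b+1)$. The search starts with a window of $d_0\le\prod_b(2H_b)$ consecutive bins. It may be applied to only some patients, called *search patients*, provided that whether patient $i$ is one of them is determined by $\mathcal F_{i-1}$.

At the start of block $b$, cut the window into $H=H_b$ segments of $d_b+1$ bins. Choose $\theta=\theta_b\ge0$, with $\theta_B=0$, and let $\pi$ be the uniform density on $(0,1)$. For each search patient $i$, proceed as follows.

1. Let $\mu_i$ be the median of $\pi$, and put $s_i(y)=\operatorname{sign}(\mu_i-y)$.
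2. Place the patient in the lowest bin of segment $\lceil H\mu_i\rceil$.
3. After the assignment, replace $\pi(y)$ by $\pi(y)\{1+\theta e_is_i(y)\}$.

The update gives a positive density if $\theta|e_i|<1$. At the end of the block, draw $Y$ from $\pi$. The next window is segment $\lceil HY\rceil$ without its lowest bin.

Patient $i$ then has the same comparison score $s_i'$ against every search patient in later blocks. Moreover, $s_i'=s_i(Y)$ unless $\lceil H\mu_i\rceil=\lceil HY\rceil$.

**Lemma 2.** *Consider a block of at most $m$ patients. Let $\kappa$ be nonrandom, with $m\kappa\to\infty$. Suppose that $\theta^2/\kappa$ is bounded, that $\theta|e_i|$ is bounded by a constant less than one, and that for every search patient*

$$
E\{(1+s\theta e_i)\log(1+s\theta e_i)\mid\mathcal F_{i-1}\}\le\kappa\qquad(s=\pm1).\tag{A5}
$$

*Take $H=\lceil\exp\{(1+1/B)m\kappa\}\rceil$. Then $E\{s_i(Y)\mid\mathcal F_{i-1}\}=0$, the number of search patients with $s_i'\ne s_i(Y)$ is $o_P(m)$, and, summing over search patients,*

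$$
\sum e_is_i'=\theta\sum p_i(1-p_i)+o_P(m\kappa^{1/2}).
$$

*Proof.* Let $\pi_{i-1}$ be the density before patient $i$. For each $y$, $\pi_i(y)$ is a martingale. Hence $\pi_{i-1}$ is the conditional density of $Y$ given $\mathcal F_{i-1}$, which proves the first claim.

By Bayes' formula, conditioning on $Y=y$ multiplies the conditional law of $X_i$ by $1+\theta e_is_i(y)$. Given $Y$, the increments of $\log\pi_i(Y)$ therefore have conditional mean at most $\kappa$, and they are $O(\kappa^{1/2})$. With $H'=\exp[\{1+1/(2B)\}m\kappa]$, Chebyshev's inequality gives $\operatorname{pr}\{\pi_{i-1}(Y)>H'\}\to0$ uniformly in $i$. Also

$$
\operatorname{pr}\{\lceil HY\rceil=\lceil H\mu_i\rceil,\ \pi_{i-1}(Y)\le H'\mid\mathcal F_{i-1}\}\le H'/H\to0.
$$

This proves the second claim.

Finally, given $Y$ and $\mathcal F_{i-1}$, the mean of $e_is_i'$ is $\theta p_i(1-p_i)s_i(Y)s_i'$. The centred terms sum to $O_P(m^{1/2})=o_P(m\kappa^{1/2})$, so the third claim follows from the second. ∎

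### A4. The lower bound in Theorem 1

Choose $\lambda$ so that $\tau(\lambda)=\min(t_n,\log2)/(1+2/B)$. For fixed $B$, $\lambda$ is bounded and $n\lambda^2\to\infty$. Apply the search to all patients, in $B$ blocks whose sizes differ by at most one, with

$$
\theta_b=2\tanh\{\lambda(1-b/B)\},\qquad\kappa_b=I(\theta_b/2).
$$

Lemma 2 applies for $b<B$. There are enough bins because, on comparing a lower Riemann sum with its integral,

$$
\log d_0\le\{1+1/B+o(1)\}n\tau(\lambda)+O(B)\le\log M
$$

for large $n$.

In $W=\sum_{i,j}e_ih(\xi_i,\xi_j)$, pairs within a block contribute $O_1\{B^{-1/2}n^2\beta(t_n)\}$. This follows from Lemma 1(a) if $t_n\le\log2$, and by counting pairs otherwise. Pairs with $j$ in an earlier block contribute $O_P(n^{3/2})$. By Lemma 2, the remaining pairs contribute

$$
\{1+o_P(1)\}\frac{n^2}{2B}\sum_{b=1}^B(1-b/B)\tanh\{\lambda(1-b/B)\}.
$$

The sum divided by $B$ falls short of the integral in (A2) by at most $B^{-1}\tanh\lambda$, and that integral is at least $(\tanh\lambda)/3$. By (A2) and concavity,

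$$
\frac{\hat\Delta_n}{\beta(t_n)}\ge\frac{1-3/B}{1+2/B}-O_1(B^{-1/2})-o_P(1).
$$

Letting $B\to\infty$ sufficiently slowly with $n$, and using the upper bound, completes the proof. ∎

### A5. Proof of Theorem 2

*Step 1 (the recruiter).* Fix a large $B$ and put

$$
\delta=(n^{-1}\log R)^{1/2},\qquad w=B^{1/4}\delta,\qquad n_0=\lceil B^{-1/8}n\rceil,
$$

so that $a_n=n^2\delta$. Place each of the first $n_0$ patients in bin $M-1$ or bin $2$, according as a fresh fair sign $\sigma_i$ is $+1$ or $-1$. Set $c=n_0^{-1}\sum_{i\le n_0}p_i$ and $v=c(1-c)$.

Divide the other patients into $B$ blocks whose sizes differ by at most one, the largest being $m$. Place patient $i$ in bin $M$ if $p_i>c+w$, and in bin $1$ if $p_i<c-w$. Call these patients *extreme*, and let $T$ be their number. Apply the search to the rest, within bins $3,\dots,M-2$, taking

$$
\kappa_b=3(1-1/B)^2\delta^2(1-b/B)^2,\qquad\theta_b=\{2\kappa_b/(v+1/B)\}^{1/2}.
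$$

For a search patient, the left side of (A5) is $\theta_b^2p_i(1-p_i)/2+O(\theta_b^3)$, and $|p_i(1-p_i)-v|\le w\to0$. Lemma 2 therefore applies for $b<B$ and large $n$. There are enough bins, since $\sum_bm\kappa_b\le(1-1/B)^2\log R$.

Let $h_{ij}$ be the sign of the difference between the bin numbers of patients $i$ and $j$. By Lemma 1(c) and (1),

$$
W=\sum_{i<j}(p_i-p_j)h_{ij}+\sum_{i,j}e_ih_{ij}+o_P(a_n).\tag{A6}
$$

*Step 2 (the first sum).* A patient in bin $M$, paired with all the initial patients, contributes $n_0(p_i-c)\ge n_0w$. The same lower bound holds for a patient in bin $1$. Every other pair containing an extreme patient contributes a nonnegative amount.

The pairs with no extreme patient contribute $\sum_i(p_i-c)r_i$, where $r_i=\sum_jh_{ij}$ and both sums omit extreme patients. For an initial patient, $r_i$ depends on $i$ only through $\sigma_i$. Since $\sum_{i\le n_0}(p_i-c)=0$, while $\sum p_i\sigma_i$ and $\sum\sigma_i$ are $O_P(n^{1/2})$, the initial patients contribute $O_P(n^{3/2})$. For a search patient, the part of $r_i$ due to initial patients is $-\sum\sigma_j$, which again contributes $O_P(n^{3/2})$ in total.

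What remains is $\sum_{i<j}(p_i-p_j)h_{ij}$ over pairs of search patients. Pairs within a block contribute at most $Cwn^2/B$ in absolute value. For a given $j$, the search patients $i$ in earlier blocks contribute

$$
\sum_i(p_i-c)s_i'-(p_j-c)\sum_is_i'.
$$

By Lemma 2, replacing each $s_i'$ by the corresponding $s_i(Y)$ changes this by $o_P(wn)$, uniformly in $j$. The block totals of $(p_i-c)s_i(Y)$ and of $s_i(Y)$ are martingale differences, bounded by $wm$ and $m$ respectively. By Doob's inequality, the resulting expression is $O_1(wnB^{-1/2})$ uniformly in $j$. Altogether,

$$
\sum_{i<j}(p_i-p_j)h_{ij}\ge B^{1/8}\delta nT-O_1(B^{-1/4}a_n)-o_P(a_n).\tag{A7}
$$

*Step 3 (the second sum).* Treat the initial patients as one more block. By Lemma 1(a), pairs within a block and pairs with $j$ in an earlier block contribute $O_1(B^{-1/8}a_n)+o_P(a_n)$.

Now let $j$ be in a later block than $i$, and suppose that they are not both search patients. Then $h_{ij}$ depends on $j$ only through whether $j$ is in bin $1$, in bin $M$ or in the search. For each $j$, the sum over such $i$ is one of $3B$ martingale sums. These pairs therefore contribute $O_P(n^{3/2})$.

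Let $m_b$ and $l_b$ count the search patients in block $b$ and after block $b$. By Lemma 2, the remaining pairs contribute $\sum_b\theta_bvm_bl_b+o_P(a_n)$. Replace $m_b$ by $(n-n_0)/B$ and $l_b$ by $(n-n_0)(1-b/B)$. Since $\theta_bv\le2\delta$, this changes the sum by at most $4\delta n(T+B)$. Using

$$
B^{-1}\sum_b(1-b/B)^2\ge1/3-1/B,\qquad v/(v+1/B)^{1/2}\ge v^{1/2}-B^{-1/2},
$$

gives

$$
\sum_{i,j}e_ih_{ij}\ge(2v/3)^{1/2}a_n-4\delta nT-O_1(B^{-1/8}a_n)-o_P(a_n).\tag{A8}
$$

*Step 4 (conclusion).* Since $|N_1/n-c|\le w+T/n+O_P(n^{-1/2})$,

$$
\frac{(N_1N_2)^{1/2}}n\le v^{1/2}+(T/n)^{1/2}+o_P(1)\le v^{1/2}+B^{-1/16}+B^{1/16}\frac Tn+o_P(1).
$$

For large $B$, $B^{1/8}-4\ge B^{1/16}$. Combining (A6)–(A8) then gives

$$
\frac W{a_n}\ge\frac{(2N_1N_2/3)^{1/2}}n-O_1(B^{-1/16})-o_P(1).
$$

Letting $B\to\infty$ sufficiently slowly yields $W\ge(2\log R)^{1/2}(nN_1N_2/3)^{1/2}-o_P(a_n)$, which implies the theorem. ∎

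### A6. Proof of Theorem 3

Take $P$ uniform on $(0,1)$. It suffices to consider $R<2$, since a stronger recruiter can imitate a weaker one.

The stochastically smallest and largest permitted laws are $Q_-$ and $Q_+$, uniform on $(0,1/R)$ and $(1-1/R,1)$. Put $g(y)=\int h(y,z)Q_-(dz)$. Both laws give mass $2-R$ to the overlap of their supports, so

$$
\int g\,dQ_-=0,\qquad\mu=\int g\,dQ_+=1-(2-R)^2,
$$

and $g$ has positive variance under both. The threshold in the theorem is the point at which $\mu=1/2$.

Let $S_i=\sum_{l\le i}\epsilon_l$ and $V_i=\sum_{l,j\le i}\epsilon_lh(\xi_l,\xi_j)$. Twice the excess of arm 1 over its estimated target after $i$ patients is

$$
\Gamma_i=S_i-i\hat\Delta_i,\qquad\text{where }(i^2-S_i^2)\hat\Delta_i=2V_i.\tag{A9}
$$

*Impossibility when $\mu>1/2$.* Suppose that (3) holds against every sequence of recruiters. Fix a small $s>0$. Call the last $m=\lfloor sn\rfloor$ patients *late*, put $k=n-m$, and draw the first $k$ responses from $Q_-$. Let $F=S_k-2V_k/n$, and let $\sigma=\pm1$ satisfy $\sigma F=|F|$. For a late patient, use $Q_-$ if $\sigma(2p_i-1)\ge0$ and $Q_+$ otherwise. Put $A=\sum_{i>k}|2p_i-1|$.

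For each fixed $y$, both $\sum_{j\le k}\{h(y,\xi_j)-g(y)\}$ and $\sum_{j\le k}\epsilon_j\{h(\xi_j,y)+g(y)\}$ are martingale sums with variance at most $n$. By (A1), pairs with exactly one late patient contribute to $V_n$ the amount

$$
k\sum_{i>k}\epsilon_ig(\xi_i)-S_k\sum_{i>k}g(\xi_i)+O_1(sn^{3/2}).
$$

Since $\epsilon_i=(2p_i-1)+2e_i$, Lemma 1(a) bounds the absolute contribution of pairs of late patients by $mA+O_1(sn^{3/2})$. By (A9),

$$
(1-S_n^2/n^2)\Gamma_n=S_n-\frac{2V_n}n-\frac{S_n^3}{n^2}=F+\sum_{i>k}\epsilon_i\{1-2(k/n)g(\xi_i)\}+\mathcal E,\tag{A10}
$$

where $|\mathcal E|\le2s(|S_k|+A)+|S_n|^3/n^2+O_1(sn^{1/2})$.

Now $|S_n|\le|S_k|+A+O_1(n^{1/2})$, and $|S_k|\le|F|+O_1(n^{1/2})$ by Lemma 1(c). By (3), $S_n^2/n^2\le s$ with probability tending to one, and on that event

$$
|\mathcal E|\le3s(|F|+A)+O_1(sn^{1/2}).
$$

Multiply (A10) by $\sigma$. The $i$th summand then has conditional mean $|2p_i-1|$ or $|2p_i-1|(2\mu k/n-1)$. For small $s$, both are at least $3s|2p_i-1|$. Let $K$ be the sum of the centred summands. With probability tending to one,

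$$
|\Gamma_n|\ge K-O_1(sn^{1/2}).
$$

The increments of $K$ are bounded, and their conditional variances are bounded away from zero, uniformly for small $s$. Thus $E(K)=0$, $E(K^2)\ge m/C$ and $E(K^4)\le Cm^2$. Hölder's inequality shows that $E(K^+)=E|K|/2$ is at least a constant times $m^{1/2}$. The Paley–Zygmund inequality then gives $\operatorname{pr}(K\ge c_0m^{1/2})\ge c_0$, for some $c_0>0$ independent of $s$. By Markov's inequality,

$$
\liminf_n\operatorname{pr}(|\Gamma_n|\ge c_0m^{1/2}/2)\ge c_0-Cs^{1/2}.
$$

For small $s$ this contradicts (3).

*Attainment when $\mu<1/2$.* Put $m=\lfloor n^{2/3}\rfloor$ and $k=n-m$. Use complete randomization for the first $k$ patients and rule (2) afterwards. Clearly $N_1/n\to1/2$ in probability.

By Lemma 1(a), $V_k=O_P(n^{3/2})$, so $\Gamma_k=O_P(n^{1/2})$. Uniformly in $k\le i\le n$, $S_i=O_P(m)$ and $V_i=O_P(nm)$. Hence $\hat\rho_i=1/2+o_P(1)$ and $i\hat\Delta_i=2V_i/k+O_P(m^2/n)$, also uniformly.

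Let $\hat g(y)=k^{-1}\sum_{j\le k}h(y,\xi_j)$. For $j>k$, (A1) gives $\sum_{l\le k}\epsilon_lh(\xi_l,\xi_j)=O_1(n^{1/2})$. Pairs of patients after $k$ contribute at most $m^2$ to $V_i$. Therefore, uniformly in $i$,

$$
\Gamma_i=\Gamma_k+\sum_{k<l\le i}\epsilon_l\{1-2\hat g(\xi_l)\}+O_P(n^{1/3}).\tag{A11}
$$

Since $\hat g$ is nondecreasing, $\int\hat g\,dQ_l\le\int\hat g\,dQ_+$. The right side is an average of $k$ bounded terms, each with conditional mean at most $\mu$, so it is at most $\mu+o_P(1)$.

Under rule (2), whenever $\Gamma_{l-1}\ne0$, the conditional mean of $\epsilon_l$ is $-(1-\alpha)\operatorname{sign}(\Gamma_{l-1})+o_P(1)$, uniformly in $l$. With probability tending to one, every such summand in (A11) therefore has conditional mean directed towards zero and of size at least a positive constant. The centred partial sums are uniformly $O_P(m^{1/2})=O_P(n^{1/3})$.

Because $\Gamma_k=o_P(m)$, with probability tending to one $\Gamma_i$ does not keep a single strict sign throughout $k\le i\le n$. If $\Gamma_n\ne0$, apply (A11) between $n$ and the last $i$ with $\Gamma_i\Gamma_n\le0$. This gives $\Gamma_n=O_P(n^{1/3})$, which proves (3). ∎

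### A7. Proof of Proposition 1

Take $P$ uniform. First let $R\to1$, and put $k(x,y)=h(x,y)-(2x-1)$. Then $\int k(x,y)\,dy=0$ and

$$
W=n\sum_ie_i(2\xi_i-1)+\sum_{i,j}e_ik(\xi_i,\xi_j).
$$

If $\int f\,dP=0$, the Cauchy–Schwarz inequality gives $|\int f\,dQ_j|\le(R-1)^{1/2}\|f\|_2$. Hence $\sum_{j<i}k(x,\xi_j)$ has second moment $o(n^2)$, uniformly in $x$ and $i$. By (A1), the terms with $j<i$ contribute $o_P(n^{3/2})$.

Similarly, $\sum_{i<j}e_ik(\xi_i,\xi_j)$ has second moment $O(n)$, and its mean given $\mathcal F_{j-1}$ is $O_1[\{n(R-1)\}^{1/2}]$. The terms with $j>i$ thus contribute $o_P(n^{3/2})$, and the diagonal contributes $O(n)$. The conditional variance of $e_i(2\xi_i-1)$ tends uniformly to $1/12$, so the martingale central limit theorem gives the first claim.

Now fix $R\in(1,2]$. Put

$$
f(x)=\int_0^1h(x,y)\operatorname{sign}(1/2-y)\,dy=2\min(x,1-x),\qquad K_j=\sum_{i<j}e_if(\xi_i).
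$$

Give $Q_j$ the density $1+(R-1)\operatorname{sign}(K_j)\operatorname{sign}(1/2-y)$. By symmetry about $1/2$, the $f(\xi_i)$ are independent uniform variables, independent of the assignments. In $W=\sum_{i,j}e_ih(\xi_i,\xi_j)$, the terms with $j<i$ have mean zero. Integrating the other terms against $Q_j$ gives

$$
E(W)=(R-1)\sum_jE|K_j|\sim(R-1)\sum_{j\le n}\Big(\frac{j}{6\pi}\Big)^{1/2}\sim(R-1)\Big(\frac8{9\pi}\Big)^{1/2}\Big(\frac{n^3}{12}\Big)^{1/2}.
$$

Finally, (A1) and the decomposition in the proof of Lemma 1 give $E(W^2)=O(n^3)$. Thus $(12/n^3)^{1/2}W$ is uniformly integrable and cannot converge to a law with mean zero. It differs from $Z_n$ by $o_P(1)$. ∎
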